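\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rad}{\mathrm{Rad}}

\title{A Superpolynomial Depth Hierarchy for Neural Networks\\ under Path-based Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

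\begin{abstract}
Depth is shown to reduce the path norm of a neural network by more than any polynomial. For every power of two $K$, we give an explicit function that a ReLU network of depth $K\log_2K$ computes with path norm at most $9K^3$. At depth $o(K)$, approximating it to constant accuracy requires a norm superpolynomial in $K$, for all widths, skip connections and $1$-Lipschitz activation functions. At depth $K^\kappa$ with $0\le\kappa<1$, the least norm is $K^{(1-\kappa+o(1))\log_2K}$. The separation carries over to the sample complexity of regularized estimators, and to the weighted path norms used for residual networks. The input dimension is exponential in $K\log K$, so no new circuit lower bound is implied.
\end{abstract}

\section{Introduction}

The path norm bounds the estimation error of a neural network with no dependence on the width and only logarithmic dependence on the input dimension \cite{neyshabur,golowich,barron}. It has therefore been used to define function spaces for two-layer, multilayer and residual networks \cite{emw,ew,emwang}. Li, Ma and Wu \cite{lmw} extended this program to general activation functions. Their a priori estimates for residual networks cover only targets that two-layer networks already learn, and they left open the problem of describing what the deeper models gain.

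When complexity is measured by a norm, it is not obvious that many layers gain much. The oscillatory functions that separate depths in terms of width \cite{telgarsky} have exponentially large path norm at every depth. In one dimension, depth enlarges the unit ball of the ReLU path norm by at most a constant factor \cite{nakhleh}. A second hidden layer is known to give an exponential saving in norm \cite{parkinson}, but to our knowledge no superpolynomial saving in path norm was known over networks with two or more hidden layers.

We prove such a saving over every depth, and for our target function we determine the trade-off between depth and norm. The lower bound has two steps. First, at each neuron we condition on the random variables that have large influence on it. The others average out, so that the activation function almost commutes with expectation. Second, we show that after this conditioning a path of the network carries information about the label only if it is aligned with all of $k$ randomly chosen levels of a tree. One neuron is aligned with few levels, so a short path rarely qualifies.

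\subsection{Our contribution}

Table \ref{tab} lists the main results, for an explicit target indexed by a power of two $K$. The upper bounds use ReLU. The lower bounds allow any feedforward architecture and a different $1$-Lipschitz activation function at each neuron. The entry in the third row is sharp, including the constant in the exponent.

\begin{table}[!h]
\centering
\renewcommand\arraystretch{1.25}
\caption{The least norm needed to halve the risk of the zero predictor (Corollary \ref{cor:main} and Theorem \ref{thm:res}).}
\label{tab}
\begin{tabular}{l|l|l}
\hline
Depth & Norm & Least value\\ \hline\hline
$K\log_2K$ & path norm & at most $9K^3$\\
$o(K)$ & path norm & $K^{\omega(1)}$\\
$K^{\kappa+o(1)}$, $0\le\kappa<1$ & path norm & $K^{(1-\kappa+o(1))\log_2K}$\\
arbitrary & weighted path norm of \cite{emwang,lmw} & at least $K^{(1-o(1))\log_2K}$\\
\hline
\end{tabular}
\end{table}

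There are two consequences for the theory of function spaces. The unit ball of deep networks cannot be approximated by balls of any fixed depth at a dimension-free algebraic rate (Corollary \ref{cor:space}). Moreover, path-norm regularization learns the target from polynomially many samples at depth $K\log_2K$, while at depth $o(K)$ it needs superpolynomially many, however it is tuned (Theorem \ref{thm:apriori}).

\subsection{Related work}

Most depth separations count neurons. Two and three layers were separated in \cite{eldan,daniely}, and larger depths in \cite{telgarsky,safran}. Krishnan and Mossel \cite{krishnan} treat exact computation on Boolean inputs. Ren, Wang and Lee \cite{ren} separate constant from logarithmic depth, under regularity assumptions that allow the network to be approximated by polynomials.

The closest work is by Parkinson, Ongie, Willett, Shamir and Srebro \cite{parkinson}. For one versus two hidden layers, they turn a separation in width into separations in norm and in sample complexity; see also \cite{ongie,yzconj}. Our passage from norm to sample complexity follows theirs. The path-norm spaces of arbitrary depth were introduced by E and Wojtowytsch \cite{ew}. Nakhleh and Nowak \cite{nakhleh} extended them to general activation functions and named the differences between the deep and shallow spaces as an open problem.

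For networks with size and weights polynomial in the dimension, separations beyond a small constant depth would settle open problems on threshold circuits \cite{vardi,vardi2}. Our results avoid this barrier because the dimension is superpolynomial in the norm. In Table \ref{tab}, the depth, norm and sample size of the deep network are all polylogarithmic in the dimension. Remark \ref{rem:dim} shows that a barely superpolynomial dimension is enough against constant depth.

Several ingredients are classical. The data come from a broadcast process on a tree, a type of model related to circuit depth in \cite{moitra}. Conditioning on influential variables is the idea behind regularity arguments for threshold functions \cite{servedio}. Lemma \ref{lem:expose} is the halving argument of the heavy path decomposition \cite{sleator}.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$ and $\sigma_R(t)=\max\{t,0\}$. The symbol $\lesssim$ hides an absolute constant, and $|A|$ is the entrywise absolute value of a matrix $A$. For a binary string $p$, its length is $|p|$, its two children are $p0$ and $p1$, and $p_{<t}$ and $p_{\le t}$ are its prefixes of length $t-1$ and $t$. Its support is $\{t:p_t=1\}$. The empty string is $\emptyset$.

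\section{Preliminaries}

A \emph{network} on $[-1,1]^d$ is a finite directed acyclic graph consisting of input nodes, neurons and one output node $o$. The value $h_u$ of an input node is a coordinate of $\bx$. A neuron $v$ and the output compute
\[
h_v=\sigma_v(Z_v),\qquad Z_v=b_v+\sum_uw_{vu}h_u,\qquad f(\bx;\theta)=b_o+\sum_uw_{ou}h_u .
\]
Each $\sigma_v:\bR\to\bR$ is $1$-Lipschitz, as are ReLU, leaky ReLU, tanh, sigmoid and softplus. A larger Lipschitz constant is to be moved into the outgoing weights. The \emph{depth} is the largest number of neurons on a directed path, so a two-layer network has depth one.

Let $P(u)=1$ for input nodes, and define the \emph{path norm} by
\begin{equation}\label{eq:norm}
P(v)=1+|b_v|+\sum_u|w_{vu}|P(u),\qquad \|\theta\|_\cP=|b_o|+\sum_u|w_{ou}|P(u).
\end{equation}
For two-layer networks this is the modified path norm of \cite{lmw}. The weight $w(\Gamma)$ of a directed path $\Gamma$ is the product of the absolute values of its edge weights, and is $1$ if $\Gamma$ has no edge. Thus \eqref{eq:norm} adds the weights of the paths that reach the output from an input, a bias or a neuron. Our lower bounds use only paths from inputs, so all our bounds on the norm also hold for the usual path norm of \cite{neyshabur}.

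Labels take values in $\{\pm1\}$. Let $\cT(t)=\max\{-1,\min\{t,1\}\}$. Given i.i.d.\ samples $(\bx_i,y_i)_{i=1}^n$, the population and empirical risks are
\[
R(\theta)=\frac12\EE\big(\cT f(\bx;\theta)-y\big)^2,\qquad
\hat R_n(\theta)=\frac1{2n}\sum_{i=1}^n\big(\cT f(\bx_i;\theta)-y_i\big)^2 .
\]
The zero predictor has risk $1/2$. Truncation can only decrease the loss, so lower bounds on $R$ also apply to the ordinary square loss.

\section{A target function and its representations by ReLU networks}\label{sec:target}

Fix integers $k\ge1$ and $K\ge2$. Let $D=kK$, and divide $[D]$ into the blocks $I_j=\{(j-1)K+1,\dots,jK\}$, $j\in[k]$. An \emph{address} is a set $S\subset[D]$ with exactly one element in each block. Binary strings of length $D$ are called \emph{leaves}. Given $S$, a string $p$ is \emph{splitting} if $|p|+1\in S$.

\begin{definition}\label{def:data}
Draw an address $S$, a label $y\in\{\pm1\}$ and signs $r_p\in\{\pm1\}$, all uniformly and independently. Set $z_\emptyset=y$ and, for $|p|<D$,
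\[
(z_{p0},z_{p1})=\begin{cases}(r_p,\ r_pz_p)&\text{if $p$ is splitting},\\ (z_p,\ z_p)&\text{otherwise}.\end{cases}
\]
The input $\bx$ consists of the values $z_a$ at the leaves $a$ and the indicators $e_t=\one\{t\in S\}$, $t\in[D]$. Its dimension is $d=2^D+D$.
\end{definition}

At a splitting string, $z_{p0}z_{p1}=z_p$. By induction on the level, the label is therefore a function of the input:
\begin{equation}\label{eq:target}
y=f^*(\bx):=\prod_{a:\ \mathrm{supp}(a)\subset S}z_a .
\end{equation}
This is the parity of $2^k$ coordinates selected by the address. From now on, all risks refer to this distribution.

\begin{theorem}\label{thm:upper}
The following ReLU networks exist, each with output equal to $y$ almost surely.
\begin{itemize}
\item[(a)] For every $\ell\in[K]$, a network of depth at most $k\ell$ with $\|\theta\|_\cP\le9\ell\,(4\lceil K/\ell\rceil)^k$. In particular, norm $9K4^k$ suffices at depth $D$.
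\item[(b)] A network of depth one with $\|\theta\|_\cP\le36k(4K)^k$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:upper}. The deep network averages the leaves up the tree, one level per layer. It applies a nonlinearity at the levels in $S$ and acts as the identity at the others. A layer that acts as the identity adds a constant to the path norm instead of multiplying it, which is the source of the saving.

\begin{remark}
The skip connections in these networks carry only nonnegative values. Such a value can be copied through a layer as $\lambda^{-1}\sigma_R(\lambda t)$, at a cost in norm that vanishes as $\lambda\to\infty$. Hence fully connected networks achieve the same bounds, up to an arbitrarily small excess. Also, if $\sigma-\sigma_R$ is bounded, as for softplus and ELU, we may replace $\sigma_R(t)$ by $\lambda^{-1}\sigma(\lambda t)$ with $\lambda\ge1$. The norm does not increase, and the error tends to zero as $\lambda\to\infty$.
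\end{remark}

\section{Networks of smaller depth}\label{sec:lower}

Let $\pi(\theta)\le\|\theta\|_\cP$ be the total weight of the paths from the leaf coordinates to the output.

\begin{theorem}\label{thm:lower}
For every network of depth at most $L$ and every integer $s\ge1$,
\begin{equation}\label{eq:corr}
\big|\EE[yf(\bx;\theta)]\big|\le\pi(\theta)\left[\Big(\frac{Ls}{D}\Big)^k+L\sqrt k\,2^{-s/2}\right].
\end{equation}
If $1\le L\le K/4$, then
\begin{equation}\label{eq:risk}
R(\theta)\ge\frac12-\eta_L\,\pi(\theta),\qquad\text{where}\quad
\eta_L=K\Big(\frac{3\log_2B}{B}\Big)^k,\quad B=\frac K{2L}.
\end{equation}
\end{theorem}

We need two lemmas. The first concerns only the weights. For a node $v$ and a string $p$, let $\pi_v(p)$ be the total weight of the paths to $v$ from leaves that extend $p$, and write $\pi_v=\pi_v(\emptyset)$. For $|p|<D$ we have $\pi_v(p)=\pi_v(p0)+\pi_v(p1)$. Choose $\beta_v(p)\in\{0,1\}$ to maximize $\pi_v(p\beta_v(p))$. Call $p$ \emph{heavy at $v$} if $\pi_v(p)>2^{-s}\pi_v$. Prefixes of heavy strings are heavy. For a neuron $v$ and a leaf $a$, define the set of \emph{exposed} levels
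\[
X(v,a)=\{t\in[D]:\ a_{<t}\text{ is heavy at }v\text{ and }a_t\ne\beta_v(a_{<t})\}.
\]
For a path $\Gamma$ that starts at the leaf $a$, let $X(\Gamma)$ be the union of $X(v,a)$ over the neurons $v$ on $\Gamma$. None of these sets depends on the address.

\begin{lemma}\label{lem:expose}
For every neuron $v$ and leaf $a$, we have $|X(v,a)|\le s$.
\end{lemma}

\begin{proof}
The sequence $\pi_v(a_{<t})$ is nonincreasing in $t$, and $\pi_v(a_{\le t})\le\pi_v(a_{<t})/2$ whenever $t\in X(v,a)$. If $t$ is the $i$-th smallest element of $X(v,a)$, it follows that $2^{-s}\pi_v<\pi_v(a_{<t})\le2^{-(i-1)}\pi_v$. Hence $i\le s$.
\end{proof}

The second lemma concerns only the data. Fix the address $S$. A set $H$ of splitting strings is \emph{closed} if it contains every splitting prefix of each of its elements. A \emph{record} is a triple $\rho=(H,\beta,\xi)$, where $H$ is closed, $\beta:H\to\{0,1\}$ and $\xi:H\to\{\pm1\}$. It reveals one child of each string in $H$, through the event
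\[
\Omega_\rho=\{z_{p\beta(p)}=\xi(p)\text{ for all }p\in H\}.
\]
Let $\PP^\pm_\rho$ and $\EE^\pm_\rho$ denote probability and expectation given $S$, $\Omega_\rho$ and $y=\pm1$. For a function $F$ of the input and a leaf $a$, put
\[
\Delta_\rho(F)=\tfrac12\big|\EE^+_\rho F-\EE^-_\rho F\big|,\qquad
X(\rho,a)=\{t\in S:\ a_{<t}\in H\text{ and }a_t\ne\beta(a_{<t})\}.
\]

\begin{lemma}\label{lem:record}
For every record $\rho=(H,\beta,\xi)$, the laws $\PP^\pm_\rho$ are well defined and have the following properties.
\begin{itemize}
\item[(i)] Under $\PP^\pm_\rho$, the signs $r_p$ with $p\in H$ are constant, and the others are independent and uniform.
\item[(ii)] Let $H'\supset H$ be closed and let $\beta':H'\to\{0,1\}$ extend $\beta$. Then $\PP^\pm_\rho$ is the uniform average of $\PP^\pm_{\rho'}$ over the records $\rho'=(H',\beta',\xi')$ in which $\xi'$ extends $\xi$.
\item[(iii)] For every leaf $a$, we have $\Delta_\rho(z_a)\le\one\{S\subset X(\rho,a)\}$.
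\end{itemize}
\end{lemma}

\begin{proof}
Fix $y$. For a splitting string $p$ and $i\in\{0,1\}$ we have $z_{pi}=r_p(z_p)^i$. Here $z_p$ is a function of $y$ and of the $r_q$ with $q$ a proper splitting prefix of $p$. Order $H$ by length. Since $H$ is closed, the map $(r_p)_{p\in H}\mapsto(z_{p\beta(p)})_{p\in H}$ is well defined and triangular, and hence is a bijection of $\{\pm1\}^H$. So $\Omega_\rho$ has positive probability and specifies exactly the signs indexed by $H$. This proves (i). The same bijection for $(H',\beta')$ shows that $(z_{p\beta'(p)})_{p\in H'}$ is uniform given $y$, which proves (ii).

For (iii), the bound $\Delta_\rho(z_a)\le1$ is trivial. Suppose that $S\not\subset X(\rho,a)$, and let $t$ be the largest element of $S\setminus X(\rho,a)$. Consider a level $t'>t$ and put $q=a_{<t'}$. If $t'\notin S$, then $z_{qa_{t'}}=z_q$. If $t'\in S$, the sibling of $qa_{t'}$ is revealed, so $z_{qa_{t'}}=\xi(q)z_q$. Thus on $\Omega_\rho$ we have $z_a=\pm z_{pa_t}$, where $p=a_{<t}$ and the sign depends only on $\rho$ and $a$. If $p\in H$, then $a_t=\beta(p)$ and $z_{pa_t}=\xi(p)$. If $p\notin H$, then $z_{pa_t}=r_p(z_p)^{a_t}$ has mean zero by (i). In both cases $\EE^+_\rho z_a=\EE^-_\rho z_a$.
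\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $S$ and put $\epsilon=\sqrt k\,2^{-s/2}$. Let $\ell(v)$ be the largest number of neurons on a path ending at $v$, counting $v$ if it is a neuron. We claim that for every input node or neuron $v$ and every record $\rho$,
\begin{equation}\label{eq:claim}
\Delta_\rho(h_v)\le\ell(v)\,\epsilon\,\pi_v+\sum_a\ \sum_{\Gamma:\,a\to v}w(\Gamma)\,\one\{S\subset X(\Gamma)\cup X(\rho,a)\},
\end{equation}
where the sums run over the leaves $a$ and the paths from $a$ to $v$.

We use induction on $\ell(v)$. For a leaf coordinate, \eqref{eq:claim} is Lemma \ref{lem:record}(iii). An address coordinate is constant given $S$, so the left side is zero.

Let $v$ be a neuron and $\rho=(H,\beta,\xi)$. Let $H'$ be the union of $H$ and the set of splitting strings that are heavy at $v$. It is closed. Extend $\beta$ to $\beta'$ by using $\beta_v$ on $H'\setminus H$. In Lemma \ref{lem:record}(ii), the averaging weights are the same for both labels, so
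\begin{equation}\label{eq:step1}
\Delta_\rho(h_v)\le\max_{\rho'}\Delta_{\rho'}(h_v),
\end{equation}
where $\rho'=(H',\beta',\xi')$ and $\xi'$ extends $\xi$. By construction, each such $\rho'$ satisfies
\begin{equation}\label{eq:step2}
X(\rho',a)\subset X(\rho,a)\cup X(v,a)\qquad\text{for every leaf }a.
\end{equation}

Under $\PP^\pm_{\rho'}$, the pre-activation $Z_v$ is a function of the independent signs $r_p$ with $p$ splitting and $p\notin H'$. Flipping $r_p$ changes only leaves that extend $p$, so it changes $Z_v$ by at most $2\pi_v(p)$ (Lemma \ref{lem:lip}). None of these strings is heavy at $v$. The splitting strings lie on $k$ levels, and on each level the numbers $\pi_v(p)$ add up to $\pi_v$. Hence the Efron--Stein inequality (Lemma \ref{lem:es}) gives
\[
\mathrm{Var}^\pm_{\rho'}(Z_v)\le\sum_{p\text{ splitting},\ p\notin H'}\pi_v(p)^2\le2^{-s}\pi_v\cdot k\pi_v=\epsilon^2\pi_v^2 .
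\]
Since $\sigma_v$ is $1$-Lipschitz, it follows that $|\EE^\pm_{\rho'}\sigma_v(Z_v)-\sigma_v(\EE^\pm_{\rho'}Z_v)|\le\epsilon\pi_v$. Therefore
\begin{equation}\label{eq:step3}
\Delta_{\rho'}(h_v)\le\epsilon\pi_v+\Delta_{\rho'}(Z_v)\le\epsilon\pi_v+\sum_u|w_{vu}|\,\Delta_{\rho'}(h_u).
\end{equation}

Apply the induction hypothesis to each predecessor $u$, with the record $\rho'$. Since $\sum_u|w_{vu}|\pi_u=\pi_v$, the first terms contribute at most $(\ell(v)-1)\epsilon\pi_v$. Every path $\Gamma:a\to v$ consists of a path $\Gamma':a\to u$ followed by the edge from $u$ to $v$. We have $w(\Gamma)=|w_{vu}|w(\Gamma')$, and \eqref{eq:step2} gives
\[
X(\Gamma')\cup X(\rho',a)\subset X(\Gamma)\cup X(\rho,a).
\]
Together with \eqref{eq:step1} and \eqref{eq:step3}, this proves \eqref{eq:claim}.

Now let $\rho$ be the empty record. Then $X(\rho,a)$ is empty and $\Delta_\rho(f)=|\EE[yf\mid S]|$. Summing \eqref{eq:claim} over the edges into the output gives
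\[
\big|\EE[yf\mid S]\big|\le L\epsilon\,\pi(\theta)+\sum_\Gamma w(\Gamma)\,\one\{S\subset X(\Gamma)\},
\]
where $\Gamma$ runs over the paths from leaves to the output. By Lemma \ref{lem:expose}, $|X(\Gamma)|\le Ls$. As $X(\Gamma)$ does not depend on $S$, the AM--GM inequality yields
\[
\PP\big(S\subset X(\Gamma)\big)=\prod_{j=1}^k\frac{|X(\Gamma)\cap I_j|}{K}\le\Big(\frac{Ls}{kK}\Big)^k .
\]
Averaging over $S$ proves \eqref{eq:corr}.

For \eqref{eq:risk}, expanding the square gives $R(\theta)\ge\frac12-\EE[y\,\cT f]$. The function $\cT f$ is a network of depth at most $L+1\le2L$ with the same value of $\pi$. Take $s=\lceil2k\log_2B\rceil$. Since $B\ge2$, we have $s\le3k\log_2B$. The bracket in \eqref{eq:corr}, with $2L$ in place of $L$, is then at most
\[
\Big(\frac{3\log_2B}{B}\Big)^k+\frac{2L\sqrt k}{B^k}\le(2L+1)\Big(\frac{3\log_2B}{B}\Big)^k\le\eta_L .\qedhere
\]
\end{proof}

Combining the two theorems gives the hierarchy.

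\begin{corollary}\label{cor:main}
Let $K=2^k$, so that $D=K\log_2K$. Let $Q_L$ be the infimum of $\|\theta\|_\cP$ over networks of depth at most $L$ with $R(\theta)\le1/4$. Then $Q_D\le9K^3$. For $1\le L\le K/4$ and $B=K/(2L)$,
\begin{equation}\label{eq:tradeoff}
\frac14\Big(\frac{B}{6\log_2B}\Big)^k\le Q_L\le9\,(64kB)^k .
\end{equation}
Hence, as $k\to\infty$, we have $Q_L=K^{\omega(1)}$ whenever $L=o(K)$. If $L=K^{\kappa+o(1)}$ with $0\le\kappa<1$ fixed, then
\[
Q_L=K^{(1-\kappa+o(1))\log_2K}.
\]
\end{corollary}

This and the remaining results of this section are proved in Appendix \ref{app:lower}.

\begin{remark}\label{rem:dim}
Other choices of $K$ reduce the dimension. Fix $L$ and $K\ge4L$, let $k\to\infty$, and put $Q=9K4^k$. The deep network then has depth $O(\log Q)$, and $d\le Q^K$. By \eqref{eq:risk}, risk $1/4$ at depth $L$ requires norm at least $Q^{\nu-o(1)}$, where $\nu=\log_4(B/(3\log_2B))$. Thus every polynomial gap occurs in some polynomial dimension. If $K\to\infty$ arbitrarily slowly, the gap over every constant depth is superpolynomial, and still $d\le Q^K$.
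\end{remark}

\begin{remark}
The proof allows the biases and activation functions to depend arbitrarily on the address. It also covers neurons such as max-pooling, which have up to $m$ pre-activations and are $1$-Lipschitz in each. Let $\pi_{v,i}$ be the part of $\pi_v$ that enters the $i$-th pre-activation. The standard deviations then add up to at most $\sum_i\epsilon\sqrt{\pi_v\pi_{v,i}}\le\sqrt m\,\epsilon\pi_v$. So only the second term of \eqref{eq:corr} changes, by a factor $\sqrt m$.
\end{remark}

\subsection{Function space}

Let $\cB_L(M)$ be the uniform closure of the set of networks of depth at most $L$ and norm at most $M$. Restricted to fully connected ReLU networks, this construction gives the balls of the spaces in \cite{ew,nakhleh}. The risk is continuous under uniform limits, so Theorem \ref{thm:lower} applies to these infinitely wide networks.

\begin{corollary}\label{cor:space}
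Fix $L\ge1$. For every sufficiently large $M$, there are a dimension $d$, a probability measure $\mu$ on $[-1,1]^d$ and a ReLU network $f$ of path norm at most one such that
\[
\inf_{g\in\cB_L(M)}\|f-g\|_{L^2(\mu)}\ge2^{-4\sqrt{\log_2M}} .
\]
\end{corollary}

In particular, this distance has no upper bound $CM^{-\nu}$ with $C$ and $\nu>0$ depending only on $L$.

\subsection{A priori estimates}

For $\lambda>0$, let $J(\theta)=\hat R_n(\theta)+\lambda\|\theta\|_\cP$. A \emph{regularized estimator of depth $L$} is a ReLU network $\hat\theta_n$ of depth at most $L$ with $J(\hat\theta_n)\le\inf J+\lambda$. The infimum is over all ReLU networks of depth at most $L$, with no limit on the width. The slack $\lambda$ ensures that such an estimator exists.

\begin{theorem}\label{thm:apriori}
\begin{itemize}
\item[(a)] Let $0<\lambda\le n^{-1/2}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every regularized estimator of depth $D$ satisfies
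\[
R(\hat\theta_n)\lesssim K4^k\sqrt{\frac Dn}+\sqrt{\frac{\ln(1/\delta)}n}.
\]
\item[(b)] Let $1\le L\le K/4$. Almost surely, for every $\lambda>0$, every regularized estimator of depth $L$ satisfies
\[
R(\hat\theta_n)\ge\frac12-37k4^k\eta_L\,n .
\]
\end{itemize}
\end{theorem}

For $K=2^k$, the estimator of depth $D$ reaches any fixed accuracy with $O(K^7\log K)$ samples. To reach risk $1/4$, the estimator of depth $o(K)$ needs $K^{\omega(1)}$ samples, and that of depth $K^\kappa$ needs $K^{(1-\kappa-o(1))\log_2K}$. This holds even if $\lambda$ is chosen with knowledge of the population risk.

\section{Residual neural networks}\label{sec:res}

Consider the residual network with $N$ blocks
\[
\bh_0=V(\bx^T,1)^T,\qquad\bh_l=\bh_{l-1}+U_l\sigma(W_l\bh_{l-1}),\qquad f(\bx;\theta)=\balpha^T\bh_N,
\]
where $\sigma$ has Lipschitz constant $L_\sigma>0$. With $U_0=V$, its path norm with weight $c$ is
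\begin{equation}\label{eq:weighted}
\|\theta\|_{\cP,c}=\sum_{i=0}^N\big\||\balpha|^T(I+c|U_N||W_N|)\cdots(I+c|U_{i+1}||W_{i+1}|)|U_i|\big\|_1 .
\end{equation}
The norm of \cite{emwang} is the term $i=0$, for ReLU and $c=3$. The norm of \cite{lmw} is \eqref{eq:weighted} with $c>4\gamma(\sigma)+1$, for a quantity $\gamma(\sigma)\ge L_\sigma$. In both cases $c>L_\sigma$.

Any ReLU network of depth $N$ can be written as a residual network with $N$ blocks, by giving each neuron its own coordinate of $\bh$. Then \eqref{eq:weighted} with $c=1$ equals \eqref{eq:norm}. For $K=2^k$, our target is therefore computed by a residual network with $\|\theta\|_{\cP,1}\le9K^3$. Any fixed larger weight destroys this saving.

\begin{theorem}\label{thm:res}
Fix $\sigma$ and $c>L_\sigma$, and let $K=2^k\to\infty$. Every residual network with $R(\theta)\le1/4$, of any depth and width, satisfies
\[
\|\theta\|_{\cP,c}\ge K^{(1-o(1))\log_2K}.
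\]
The bound already holds for the term $i=0$ of \eqref{eq:weighted}.
\end{theorem}

The proof is in Appendix \ref{app:res}. By Theorem \ref{thm:upper}(b), a two-layer ReLU network attains this exponent. So for this target the weighted norms assign essentially no advantage to depth, although Theorem \ref{thm:apriori} shows that depth gives a superpolynomial advantage in learning.

\section{Conclusion}

We have shown that the path-norm classes form a hierarchy with superpolynomial gaps, and we have determined the trade-off between depth and norm for an explicit function. The lower bound uses nothing about the activation functions beyond their Lipschitz constant.

Three questions remain. Corollary \ref{cor:main} separates depth $D$ from depth $o(D/\log D)$, and we do not know whether the logarithm can be removed. The method needs a dimension superpolynomial in the norm, and it gives no superpolynomial gap between two constant depths; two versus three hidden layers is the first such case. Finally, Theorem \ref{thm:apriori} concerns near-minimizers of the regularized risk, and it does not say whether gradient descent finds them.

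\appendix

\section{Basic tools}

The first lemma follows by induction along the graph, because the activation functions are $1$-Lipschitz.

\begin{lemma}\label{lem:lip}
If each input node $u$ changes by at most $\delta_u$, then the pre-activation and the value of a node $v$ change by at most $\sum_u\sum_{\Gamma:u\to v}w(\Gamma)\delta_u$.
\end{lemma}

\begin{lemma}[Efron--Stein; {\cite[Corollary 3.2]{blm}}]\label{lem:es}
Let $Z$ be a function of finitely many independent variables. If changing the $i$-th variable changes $Z$ by at most $c_i$, then $\mathrm{Var}(Z)\le\frac14\sum_ic_i^2$.
\end{lemma}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, and let $\rad_n(\cF)=\frac1n\EE_\varepsilon\sup_{f\in\cF}\sum_i\varepsilon_if(\bx_i)$. The next bound is that of Golowich, Rakhlin and Shamir \cite{golowich}. We repeat their argument in order to include biases and skip connections.

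\begin{lemma}\label{lem:rad}
Let $\cF$ be the class of ReLU networks on $[-1,1]^d$ with depth at most $D$ and $\|\theta\|_\cP\le Q$. Then
\[
\rad_n(\cF)\le Q\sqrt{\frac{2\,(D\ln3+\ln(2d+2))}{n}} .
\]
\end{lemma}

\begin{proof}
Let $\cG_0=\{1,x_1,\dots,x_d\}$ and $\cG_l=\cG_{l-1}\cup\{\sigma_R(g):g\in\mathrm{conv}(\pm\cG_{l-1})\}$. By homogeneity and induction, $h_v/P(v)\in\cG_{\ell(v)}$. Hence $\cF\subset Q\,\mathrm{conv}(\pm\cG_D)$. For $\tau>0$, put
\[
\Psi_l=\EE\exp\Big(\tau\sup_{g\in\cG_l}\Big|\sum_i\varepsilon_ig(\bx_i)\Big|\Big).
\]
The contraction inequality \cite[(4.20)]{lt} states that
\[
\EE\,\Phi\Big(\sup_{a\in A}\sum_i\varepsilon_i\phi(a_i)\Big)\le\EE\,\Phi\Big(\sup_{a\in A}\sum_i\varepsilon_ia_i\Big)
\]
for bounded $A\subset\bR^n$, convex increasing $\Phi$, and $1$-Lipschitz $\phi$ with $\phi(0)=0$. In $\Psi_l$, the functions in $\cG_{l-1}$ contribute at most $\Psi_{l-1}$. By contraction, the new functions contribute at most $\Psi_{l-1}$ for each of the two signs of the sum. So $\Psi_l\le3\Psi_{l-1}$. Also $\Psi_0\le(2d+2)e^{n\tau^2/2}$. Jensen's inequality gives $n\,\rad_n(\cF)\le Q\tau^{-1}\ln\Psi_D$, and it remains to optimize over $\tau$.
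\end{proof}

\section{Proofs for Section \ref{sec:target}}\label{app:upper}

For an affine expression $F=b+\sum_uw_uh_u$, write $P(F)=|b|+\sum_u|w_u|P(u)$. This quantity is subadditive and absolutely homogeneous, and the neuron $\sigma_R(F)$ has $P=1+P(F)$.

\subsection{Proof of Theorem \ref{thm:upper}(a)}

We decode the blocks in the order $j=k,\dots,1$. Suppose that every $z_q$ with $|q|=jK$ is given by an affine expression with $P\le P_j$. This holds for $j=k$ with $P_k=1$. For $|p|\le jK$, let $\bar z_p$ be the average of $z_q$ over the extensions $q$ of $p$ of length $jK$.

Fix a string $p^*$ of length $(j-1)K$; all strings below extend $p^*$. Let $t^*$ be the element of $S\cap I_j$. Values are copied at all other levels of this block. So for $|p|=t^*-1$,
\begin{equation}\label{eq:abs}
|\bar z_p|=\Big|\frac{r_p+r_pz_{p^*}}2\Big|=\frac{1+z_{p^*}}2 .
\end{equation}

Divide $I_j$ into $G=\lceil K/\ell\rceil$ intervals of length at most $\ell$. For each interval $A=\{i+1,\dots,i'\}$ and each sign $\varsigma$, put $F_p=\varsigma\bar z_p$ for $|p|=i'$. Then, for $t=i',\dots,i+1$ and $|p|=t-1$, put
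\[
F_p=\max\Big\{\frac{F_{p0}+F_{p1}}2,\ e_t-1\Big\}=\sigma_R\Big(\frac{F_{p0}+F_{p1}}2-e_t+1\Big)+e_t-1 .
\]
Let $F^{A,\varsigma}$ be the average of $F_p$ over the extensions $p$ of $p^*$ of length $i$.

All these values lie in $[-1,1]$, so a step with $e_t=0$ is plain averaging. If $t^*\notin A$, then $F^{A,+}+F^{A,-}=0$. If $t^*\in A$, the step $t=t^*$ produces $\sigma_R(\varsigma\bar z_p)$, and the later steps average these values. In that case \eqref{eq:abs} gives $F^{A,+}+F^{A,-}=(1+z_{p^*})/2$. Therefore
\[
z_{p^*}=2\sum_A\big(F^{A,+}+F^{A,-}\big)-1 .
\]

The block adds at most $\ell$ to the depth. Each step increases $P$ by at most $5$, so we may take $P_{j-1}=4G(P_j+5\ell)+1$. Then $P_{j-1}+8\ell\le4G(P_j+8\ell)$. The output $z_\emptyset=y$ thus has norm at most $(4G)^k(1+8\ell)\le9\ell(4G)^k$. \qed

\subsection{Proof of Theorem \ref{thm:upper}(b)}

Let $m=2^k$. Put $c_0=1$, $c_1=-3$ and $c_i=4(-1)^i$ for $i\ge2$. Taking second differences shows that
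\[
\phi(t)=\sum_{i=0}^mc_i\,\sigma_R(t+1-i)
\]
equals $(-1)^t$ for $t\in\{0,\dots,m\}$. It vanishes for $t\le-1$. For an address $S'$, define
\[
f_{S'}(\bx)=\phi\Big(\sum_{\mathrm{supp}(a)\subset S'}\frac{1-z_a}2-(m+1)\sum_{t\in S'}(1-e_t)\Big).
\]
If $S=S'$, then $f_{S'}=y$ by \eqref{eq:target}. Otherwise the argument of $\phi$ is at most $-1$, and $f_{S'}=0$. Each of the $m+1$ neurons has $P\le1+2m+2k(m+1)\le2(k+1)(m+1)$. Hence
\begin{equation}\label{eq:oneaddress}
P(f_{S'})\le8(k+1)(m+1)^2\le36k4^k .
\end{equation}
Summing $f_{S'}$ over the $K^k$ addresses completes the proof. \qed

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Corollary \ref{cor:main}}

The bound on $Q_D$ is Theorem \ref{thm:upper}(a) with $\ell=K$. By \eqref{eq:risk}, $Q_L\ge1/(4\eta_L)$. Since $K=2^k$, this is the lower bound in \eqref{eq:tradeoff}.

For the upper bound, note that $D/L=2kB$. If $L\ge k$, take $\ell=\lfloor L/k\rfloor\ge L/(2k)$ in Theorem \ref{thm:upper}(a). Then $\lceil K/\ell\rceil\le2K/\ell\le4D/L$, so
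\[
Q_L\le9K(16D/L)^k=9(32D/L)^k=9(64kB)^k .
\]
If $L<k$, then $K<D/L$, and Theorem \ref{thm:upper}(b) gives $Q_L\le36k(4D/L)^k\le9(32D/L)^k$.

The asymptotic statements follow from the identity $t^k=K^{\log_2t}$. Indeed, $L=o(K)$ means that $B\to\infty$, and $L=K^{\kappa+o(1)}$ means that $\log_2B=(1-\kappa+o(1))k$. \qed

\subsection{Proof of Corollary \ref{cor:space}}

Let $k=\lceil1.1\sqrt{\log_2M}\rceil$, $K=2^k$ and $Q=9K^3$. Let $\mu$ be the law of $\bx$, and let $f$ be the network of depth $D$ from Theorem \ref{thm:upper}(a), divided by $Q$. We have $M\le2^{k^2/1.21}$ and $\eta_L=2^{-(1-o(1))k^2}$. So $\eta_LQM\le1/4$ for large $M$. For $g\in\cB_L(M)$, inequality \eqref{eq:risk} then gives $\frac12\EE(Qg-y)^2\ge\frac14$. Therefore
\[
\|f-g\|_{L^2(\mu)}\ge\frac1{\sqrt2\,Q}\ge2^{-3k-4}\ge2^{-4\sqrt{\log_2M}}
\]
when $M$ is large. \qed

\subsection{Proof of Theorem \ref{thm:apriori}}

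(a) Let $Q=9K4^k$. The network of depth $D$ in Theorem \ref{thm:upper}(a) has zero empirical risk, so $J(\hat\theta_n)\le\lambda(Q+1)$. Hence $\|\hat\theta_n\|_\cP\le Q+1$ and $\hat R_n(\hat\theta_n)\le(Q+1)/\sqrt n$.

Let $\cF$ be the class of ReLU networks of depth at most $D$ and norm at most $Q+1$. The loss takes values in $[0,2]$ and is $2$-Lipschitz in the prediction. By the Rademacher generalization bound and the contraction lemma \cite[Theorem 26.5 and Lemma 26.9]{ssbd}, with probability at least $1-\delta$ every network in $\cF$ satisfies
\[
R(\theta)\le\hat R_n(\theta)+4\,\EE\,\rad_n(\cF)+2\sqrt{\frac{2\ln(2/\delta)}n}.
\]
The claim follows from Lemma \ref{lem:rad}, since $\ln(2d+2)\lesssim D$.

(b) Add the networks $f_{S'}$ over the distinct addresses $S'$ that occur in the sample. The sum has depth one and zero empirical risk, and by \eqref{eq:oneaddress} its norm is at most $36k4^kn$. For every $\lambda>0$, it follows that
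\[
\lambda\|\hat\theta_n\|_\cP\le J(\hat\theta_n)\le\lambda(36k4^kn+1).
\]
Thus $\|\hat\theta_n\|_\cP\le37k4^kn$, and \eqref{eq:risk} completes the proof. \qed

\section{Proofs for Section \ref{sec:res}}\label{app:res}

\begin{proof}[Proof of Theorem \ref{thm:res}]
Regard the entries of $\sigma(W_l\bh_{l-1})$ as neurons. The edge weights and biases are then entries of $W_lU_i$ and $\balpha^TU_i$. Replace $\sigma$ by $\sigma/L_\sigma$, and multiply the weights leaving each neuron by $L_\sigma$. This gives a network with $1$-Lipschitz activation functions that computes the same $f$.

Let $M$ be the term $i=0$ of \eqref{eq:weighted}, and let $c'=c/L_\sigma>1$. Expanding the matrix product in $M$ shows that
\begin{equation}\label{eq:long}
\sum_\Gamma(c')^{|\Gamma|}\,w(\Gamma)\le M,
\end{equation}
where $\Gamma$ runs over the paths from inputs to the output and $|\Gamma|$ is the number of neurons on $\Gamma$.

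Discard the neurons that have no path to the output, and duplicate the others until each has one outgoing edge. This changes neither $f$ nor the paths in \eqref{eq:long}. Put $L=\lceil k^2/\log_2c'\rceil$. Replace every neuron that has exactly $L$ other neurons between it and the output by the constant value it takes at $\bx=0$. The resulting network $\tilde f$ has depth at most $L$, and its paths from the leaves have total weight at most $M$.

By Lemma \ref{lem:lip}, a replaced neuron differs from its constant by at most the total weight of the paths from the inputs to it. Apply the lemma again, treating the replaced neurons as inputs. Then, on $[-1,1]^d$,
\[
|f-\tilde f|\le\sum_{|\Gamma|>L}w(\Gamma)\le(c')^{-L}M\le K^{-k}M .
\]
For large $k$ we have $L\le K/4$. The loss is $2$-Lipschitz, so \eqref{eq:risk} applied to $\tilde f$ gives
\[
\frac14\ge R(\theta)\ge\frac12-\big(\eta_L+2K^{-k}\big)M .
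\]
Since $L=O(k^2)$, we have $\eta_L=K^{-(1-o(1))k}$. Hence $\|\theta\|_{\cP,c}\ge M\ge K^{(1-o(1))k}$.
\end{proof}

\end{document}
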